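# Which Estimators Can a Self-Synchronizing Network Compute with One Nonreciprocal Link?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine which functions of $n$ measurements can be read from the synchronized frequency of a network of first-order systems when a single link has unequal gains in its two directions. The coupling function is fixed: it is nonlinear, odd and continuously differentiable, with positive derivative. The links are free of noise and delay. The designer chooses the graph, the gains, constant offsets and any number of auxiliary nodes, and "compute" means approximate uniformly on compact sets. For every bound $\rho$ on the gain ratio of the exceptional link, we characterize the computable estimators by a family of submodular inequalities. The answer does not depend on the shape of the nonlinearity. For $n\ge3$ observations in i.i.d. noise whose negative log-density has a continuous second derivative with infimum $m_1>0$ and supremum $m_2<\infty$, the maximum likelihood (ML) estimate is computable if and only if $\rho\ge m_2/m_1$. Finally, every monotone, translation-equivariant estimator can be approximated on the unit cube, to a fixed accuracy, with $\rho$ exponential in $n$. For infinitely many $n$, some estimators need an exponential ratio already at accuracy $1/8$.

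## 1 Introduction

A sensor network can deliver an estimate to all of its nodes if the estimate is a collective property of their dynamics. In the scheme of Barbarossa and Scutari [1], each measurement sets the natural frequency of a dynamical system, neighbors interact through an odd increasing function, and the result is read from the common state derivative. The links are reciprocal, so the coupling terms cancel in pairs and the common derivative is a weighted mean. This is the ML estimate for Gaussian noise. The nonlinearity decides whether the network synchronizes, but it has no effect on the value obtained. Other functions are reached in [1] only by processing the data before and after the averaging.

Unequal gains were studied for linear coupling in [2], [3]. They change the weights, and the result is again a weighted mean. More general consensus values can be obtained by designing the protocol around the target function [4], [5]. We ask what happens when the nonlinearity is prescribed, say $\tanh$, and reciprocity fails on just one link.

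The closest results concern analog computing. Scellier and Mishra [6] proved universal approximation for circuits made of resistors, ideal diodes, sources and amplifiers of unrestricted gain. Van Waarde, Scellier and Nguyen [7] studied the expressivity of resistive circuits with monotone elements by min–max constructions. These works concern output voltages of circuits built from suitable elements. Here one arbitrary nonlinear element is available, the amplification is limited, and we find the exact class of functions at each value of that limit.

Our contributions are the following: i) we give a necessary and sufficient condition for an estimator to be computable with a given gain ratio on one link; ii) we evaluate the least ratio for ML estimates with log-likelihood curvature bounded above and below, and for positive combinations of order statistics, and show that for these estimators several mismatched links do no better than one; iii) we prove universality, with a ratio whose exponential growth in $n$ is unavoidable for a single link.

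The proofs connect synchronization with circuit complexity. Submodular complexity measures are due to Razborov [8]. Their relation to amortized computation was found by Potechin [9], and their duality with amortized comparator circuits, including the use of catalysts, by Robere and Zuiddam [10]. We use that duality argument and a rank bound of Pitassi and Robere [11]. What we add is that synchronized networks obey the submodular inequalities in spite of their feedback, and that every admissible nonlinearity can imitate comparator circuits with arbitrarily small loss.

Section 2 sets up the model, and Section 3 states the characterization. Section 4 applies it to ML estimation, and Section 5 treats the worst case. The two theorems are proved in the appendices.

## 2 Coupling mechanism

### 2.1 Nonreciprocal links

Let $x\in\mathbb R^n$ be the vector of measurements. A network has finitely many nodes, possibly many more than $n$. Node $i$ reads one measurement $x_{k(i)}$ and evolves according to

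$$\dot\theta_i(t)=x_{k(i)}+b_i+\frac1{c_i}\sum_j a_{ij}\,f\big(\theta_j(t)-\theta_i(t)\big).\tag{1}$$

This is the noiseless scalar model of [1], with the loop gain absorbed into the $a_{ij}$ and their symmetry relaxed. The only local processing is the constant offset $b_i$. We assume throughout:

**a1** $c_i>0$, $a_{ij}\ge0$, $a_{ij}>0$ exactly when $a_{ji}>0$, and the resulting graph is connected;

**a2** $f$ is odd and continuously differentiable, $f'>0$, and $f'(0)=1$;

**a3** $f$ is not linear.

The function $f$ may be bounded or unbounded. The *mismatch* of a link is $\max(a_{ij}/a_{ji},a_{ji}/a_{ij})$. A *$\rho$-network* has at most one link with mismatch different from $1$, and that mismatch is at most $\rho$. The *weights* of a network are $\gamma_k=\sum_{i:k(i)=k}c_i\big/\sum_i c_i$.

### 2.2 Synchronization and computable estimators

Let $\mathbf 1$ be the all-ones vector. The network *synchronizes at $x$*, with frequency $\Omega(x)$, if (1) has a solution $\theta+\Omega(x)t\mathbf 1$ with $\theta$ constant. Equivalently,

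$$c_i\big(x_{k(i)}+b_i-\Omega(x)\big)=\sum_j a_{ij}f(\theta_i-\theta_j)\quad\text{for all }i.\tag{2}$$

We record two standard consequences of the maximum principle.

**Lemma 1** *If the network synchronizes at $x$, then $\dot\theta_i(t)\to\Omega(x)$ for every node and every initial condition. If it also synchronizes at $x'$, then $\Omega(x)-\Omega(x')\le\max_k(x_k-x'_k)$.*

**Proof.** The difference $\Delta$ between any solution and the synchronized one satisfies $\dot\Delta_i=\sum_j w_{ij}(t)(\Delta_j-\Delta_i)$, where $w_{ij}$ is $a_{ij}/c_i$ times an average of $f'$. Hence $\max_i\Delta_i$ cannot increase and $\min_i\Delta_i$ cannot decrease. The $w_{ij}$ therefore stay between positive constants on the links of a connected graph. Such a system reaches consensus [12], so $\dot\Delta\to0$. For the second claim, compare the equations (2) for $x$ and $x'$ at a node maximizing $\theta_i-\theta'_i$. ∎

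**Definition 1** *A function $T:\mathbb R^n\to\mathbb R$ is $\rho$-computable if, for every compact $X\subset\mathbb R^n$ and every $\epsilon>0$, some $\rho$-network synchronizes at all $x\in X$ with $|\Omega(x)-T(x)|\le\epsilon$.*

We call $T$ a *location estimator* if it is nondecreasing in each argument and $T(x+t\mathbf 1)=T(x)+t$. By Lemma 1, every $\rho$-computable function is a location estimator.

## 3 Estimators reachable through self-synchronization

A *test* on a finite set $Y$ is a function $g:2^Y\to[0,\infty)$ with $g(\emptyset)=g(Y)=0$ and

$$g(A\cup B)+g(A\cap B)\le g(A)+g(B).$$

For $u:Y\to\mathbb R$, its Lovász extension is

$$\hat g(u)=\int_{-\infty}^{\infty}g(\{u>t\})\,dt.$$

Write $p(A)=\sum_{y\in A}p(y)$. The theorem of Edmonds and Lovász [13] states that

$$\hat g(u)=\max_{p\in\mathcal P}\langle p,u\rangle,\qquad \mathcal P=\{p\in\mathbb R^Y:\ p(Y)=0,\ p(A)\le g(A)\text{ for all }A\}.\tag{3}$$

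Thus $\hat g$ is continuous, subadditive, positively homogeneous, and unchanged when a constant is added to $u$. When $Y\subset\mathbb R^n$, we regard each coordinate $y_k$ as a function on $Y$.

**Theorem 1** *Assume **a1**–**a3** and let $1\le\rho<\infty$. A function $T$ is $\rho$-computable if and only if it is a location estimator and there is a probability vector $\gamma\in\mathbb R^n$ such that*

$$\hat g\Big(-\sum_{k=1}^n\gamma_ky_k\Big)\le(\rho-1)\sum_{k=1}^n\gamma_k\,\hat g(y_k)\tag{4}$$

*for every finite $Y\subset\{y:T(y)=0\}$ and every test $g$ on $Y$.*

**Proof.** The proof is in Appendix A. ∎

**Remark 1.** Condition (4) does not involve $f$. A saturating coupling and a coupling that departs from linearity only on two tiny intervals compute the same estimators at every $\rho$. With linear coupling, or with $\rho=1$, only weighted means plus a constant remain.

**Remark 2.** Take $Y=\{y,y'\}$, $g(\{y\})=1$ and $g(\{y'\})=0$. Let $d^+$ and $d^-$ be the positive and negative parts of $d=y-y'$. Then (4) becomes the *two-point condition*

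$$\gamma^Td^-\le\rho\,\gamma^Td^+.\tag{5}$$

It limits how much more influential one measurement can be than another, relative to their weights. We will see that (5) gives the exact answer for two classical families of estimators, and that it can be exponentially far from the answer in general.

## 4 Reaching the ML estimate in non-Gaussian noise

The two-point condition holds for any number of mismatched links. Define the *total mismatch* of a network as the product of the mismatches of its links. The spanning-tree argument below is familiar from nonequilibrium Markov chains [14].

**Proposition 1** *Suppose that a network with weights $\gamma$ and total mismatch at most $\rho$ synchronizes at $x$ and $x'$. Then $d=(x-\Omega(x)\mathbf 1)-(x'-\Omega(x')\mathbf 1)$ satisfies (5).*

**Proof.** Subtracting the two systems (2) gives $c_id_{k(i)}=\sum_ja_{ij}s_{ij}(\Delta_i-\Delta_j)$. Here $\Delta=\theta-\theta'$, and $s_{ij}=s_{ji}>0$ is an average of the even function $f'$. Let $\pi$ be the stationary law of the Markov chain with rates $a_{ij}s_{ij}$. Then $\sum_i\pi_ic_id_{k(i)}=0$.

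By the matrix-tree theorem, $\pi_i$ is proportional to the sum, over spanning trees, of the product of the rates directed toward $i$. Changing the root reverses some edges of each tree and changes its product by a factor of at most $\rho$. Hence $\max_i\pi_i\le\rho\min_i\pi_i$, which gives (5). ∎

**Corollary 1** *Assume **a1**–**a3**.*

1. *Let $n\ge3$ and $x_k=\xi+v_k$, where the $v_k$ are i.i.d. with density $e^{-\Lambda}$. Suppose that $\Lambda\in C^2$, $m_1=\inf\Lambda''>0$ and $m_2=\sup\Lambda''<\infty$. The ML estimator of $\xi$ is $\rho$-computable if and only if $\rho\ge m_2/m_1$.*

2. *Let $n\ge2$, let $x_{(1)}\le\dots\le x_{(n)}$ be the ordered measurements, and let $w_j>0$ sum to one. The estimator $\sum_jw_jx_{(j)}$ is $\rho$-computable if and only if $\rho\ge w_{\max}/w_{\min}$.*

*Both thresholds are unchanged if Definition 1 admits all networks of total mismatch at most $\rho$.*

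**Proof.** For sufficiency, take $\gamma_k=1/n$. In case 1 the zero set of $T$ is $\{\sum_k\Lambda'(y_k)=0\}$, and on it

$$-m_1\sum_ky_k=\sum_k\psi(y_k),\qquad\psi(s)=\Lambda'(s)-m_1s.$$

Since $0\le\psi'\le m_2-m_1$, the integral defining $\hat g$ gives $\hat g(\psi(y_k))\le(m_2-m_1)\hat g(y_k)$. Subadditivity now gives (4).

In case 2, on the zero set we have $-w_{\min}\sum_ky_k=\sum_j(w_j-w_{\min})y_{(j)}$. Submodularity gives $\hat g(\max(u,v))+\hat g(\min(u,v))\le\hat g(u)+\hat g(v)$. Applying this along a sorting network, we get $\sum_j\hat g(y_{(j)})\le\sum_k\hat g(y_k)$, and (4) follows.

For necessity, take networks of total mismatch at most $\rho$ whose frequencies converge to $T$ locally uniformly. Along a subsequence their weights converge to some $\gamma$. By Proposition 1, (5) holds for all $y,y'$ in the zero set of $T$. As $T$ is symmetric, we may assume that $\gamma_2$ is the largest weight. A difference $d=(\eta,-\eta',0,\dots,0)$ with $\eta,\eta'>0$ then satisfies $\eta'\le\rho\eta$.

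In case 1, $\Lambda'$ is onto and $n\ge3$, so $y_1$ and $y_2$ can be prescribed freely. Letting $\eta\to0$ gives $\Lambda''(y_1)\le\rho\Lambda''(y_2)$. In case 2, choose $y$ with distinct coordinates, with $y_1$ at a rank of largest weight and $y_2$ at a rank of smallest weight. Then $\eta'/\eta=w_{\max}/w_{\min}$ for small $\eta$. ∎

**Remark 3.** In case 1 the threshold equals $1$ exactly for Gaussian noise, the setting of [1]. For any other noise in this class, the required asymmetry is the condition number of the log-likelihood.

## 5 Worst-case performance

Some estimators, such as the median of three measurements, violate (5) for every finite $\rho$. They can still be approximated if $\rho$ grows with the accuracy.

**Theorem 2** *Assume **a1**–**a3**.*

1. *For every location estimator $T$ and every integer $m\ge1$, there is a $\rho$-network with*
$$\rho=1+6nm(4m+1)^n$$
*that synchronizes on $[0,1]^n$ and satisfies $|\Omega-T|\le1/m$ there.*

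2. *There is an absolute constant $\alpha>0$ such that, for infinitely many $n$, some location estimator $T$ has the following two properties. Its zero set satisfies (5) with uniform $\gamma$ and ratio $7n+1$. Every $\rho$-network that synchronizes on $\{0,1\}^n$ with $|\Omega-T|\le1/8$ has $\rho\ge2^{\alpha n}-1$.*

**Proof.** The proof is in Appendix B. ∎

**Remark 4.** The lower bound allows any number of nodes and arbitrary reciprocal gains. It also shows that the tests on larger sets cannot be omitted from Theorem 1.

## 6 Conclusion

We have shown that a nonlinear coupling and one nonreciprocal link take self-synchronization from weighted means to approximations of all location estimators. The gain ratio of that link determines the computable class exactly, and the shape of the nonlinearity plays no role in it.

These are results about what can be computed. Our constructions use many auxiliary nodes, and we have not bounded their number or the convergence time. For several mismatched links, we have found the least total mismatch only for the estimators of Corollary 1. Whether (4) remains necessary under a bound on total mismatch is open.

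# Appendix

## A Proof of Theorem 1

We begin with a property of the maximizers in (3). It is a finite-set form of the complete accretivity of Bénilan and Crandall [15], and we give a direct proof. For $p\in\mathcal P$ we have $\langle p,u\rangle=\int p(\{u>t\})\,dt$. Hence $p$ is a maximizer for $u$ exactly when $p(A)=g(A)$ on all upper level sets $A$ of $u$.

**Lemma 2** *If $p$ and $q$ are maximizers in (3) for $u$ and $v$, respectively, then $\langle p-q,f(u-v)\rangle\ge0$.*

**Proof.** Up to a constant, $f(u-v)$ is a nonnegative combination of indicators of sets $S=\{u-v>s\}$. So it suffices to prove $p(S)\ge q(S)$.

Let $u_1>\dots>u_m$ be the values of $u$. Put $U_j=\{u\ge u_j\}$ and $V_j=\{v\ge u_j-s\}$, with $U_0=\emptyset$ and $V_{m+1}=Y$. Define

$$C_j=U_{j-1}\cup V_j,\qquad A_j=U_j\cap C_j,\qquad B_j=V_{j+1}\cap(U_j\cup V_j).$$

A point with $u=u_i$ belongs to $S$ exactly when it is outside $V_i$. It follows that the sets $U_j\setminus A_j$, $1\le j\le m$, partition $S$. So do the sets $B_j\setminus V_j=(V_{j+1}\setminus V_j)\cap U_j$. Since $p(U_j)=g(U_j)$ and $q(V_j)=g(V_j)$,

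$$p(S)-q(S)\ge\sum_{j=1}^m\big[g(U_j)+g(V_j)-g(A_j)-g(B_j)\big].\tag{6}$$

Apply submodularity to the pair $U_j,C_j$ and then to the pair $U_j\cup V_j,V_{j+1}$. This gives

$$g(U_j)+g(C_j)+g(V_{j+1})\ge g(A_j)+g(B_j)+g(C_{j+1}).$$

Summing over $j$, with $C_1=V_1$ and $C_{m+1}=V_{m+1}=Y$, shows that the right side of (6) is nonnegative. ∎

### A.1 Necessity

**Lemma 3** *Suppose that a $\rho$-network with weights $\gamma$ synchronizes on a finite set $X$. Put $r_k(x)=x_k-\Omega(x)$. For every test $g$ on $X$,*

$$\hat g\Big(-\sum_k\gamma_kr_k\Big)\le(\rho-1)\sum_k\gamma_k\hat g(r_k).\tag{7}$$

**Proof.** Scale all $c_i$ and $a_{ij}$ so that $\sum_ic_i=1$. If all links are reciprocal, summing (2) shows that $\sum_k\gamma_kr_k$ is constant, and (7) holds.

Otherwise, label the ends of the mismatched link $0$ and $1$, so that $a_{01}=\rho'a_{10}$ with $1<\rho'\le\rho$. For each $x\in X$ choose a solution of (2) with $\theta_0=0$. Each $\theta_i$ is now a function on $X$. Put $J=a_{10}f(\theta_1)$. Summing (2) gives

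$$-\sum_k\gamma_kr_k=(\rho'-1)J+\text{constant}.\tag{8}$$

Let $p_i$ be a maximizer in (3) for $\theta_i$. We take $p_0=0$, which is allowed because $g\ge0$. Pair the $i$-th equation (2) with $p_i$ and sum over $i$. The offsets disappear because $p_i(X)=0$, and $a_{01}$ disappears because $p_0=0$. We obtain

$$\sum_ic_i\langle p_i,r_{k(i)}\rangle=\langle p_1,J\rangle+\sum_{\{i,j\}\ne\{0,1\}}a_{ij}\langle p_i-p_j,f(\theta_i-\theta_j)\rangle.$$

The last sum is nonnegative by Lemma 2. The functions $J$ and $\theta_1$ have the same upper level sets, so $\langle p_1,J\rangle=\hat g(J)$. By (3), the left side is at most $\sum_k\gamma_k\hat g(r_k)$. Together with (8), this proves (7). ∎

Now let $T$ be $\rho$-computable. Take networks with error at most $1/m$ on $[-m,m]^n$, and a subsequence along which their weights converge to some $\gamma$. On any finite $Y\subset\{T=0\}$ we have $r_k\to y_k$, so (7) gives (4).

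### A.2 Conservative circuits

For sufficiency we first build feedforward circuits that can split and merge signals but cannot copy them.

A *circuit* is a finite acyclic system of gates and directed wires. Each gate has at least one outgoing wire, and each wire either enters another gate or leaves the circuit. Each external input enters its own gate. Gate $s$ has a constant $\beta_s$. Wire $e$ has a gain $a_e>0$ and a length $\ell_e\in\{1,2\}$. The gate solves

$$\sum_{e\text{ leaving }s}a_ef(z_s/\ell_e)=\beta_s+(\text{sum of the values entering }s)\tag{9}$$

for $z_s$, and sends each term on the left along its wire.

The left side of (9) is strictly increasing in $z_s$, and its range is an open interval. By induction over the gates, the circuit is defined on an open set of inputs, and all wire values are continuous and nondecreasing in the inputs. Moreover, if it is defined at input vectors $u\le u'$, it is defined at all vectors between them. A gate with all $\ell_e=1$ and large gains can add bounded signals, add a constant, and divide the sum in any fixed proportions.

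Fix a cube $Q=[-R,R]^n$ and a finite set $Z\subset Q$ containing $\pm R\mathbf 1$. A *signal* is a function on $Z$. A list of signals *yields* another list if circuits that take the first list as inputs, and are defined at all points of $Z$, have outputs approximating the second list arbitrarily well. Further outputs may be discarded. This relation is transitive, by continuity and openness, and it can be applied to disjoint sublists in parallel.

The next lemma is the only place where **a3** is used. Its repeated use of a weak distinction resembles posterior matching in feedback communication [16].

**Lemma 4** *A signal $u$ with values $u_0<\dots<u_m$ yields the list of its slices $(u_j-u_{j-1})1_{\{u\ge u_j\}}$, $j=1,\dots,m$.*

**Proof.** Call a gate with two outgoing wires, of equal gain $a$ and lengths $1$ and $2$, a *fork*. Its first output is $a\phi((u+\beta)/a)$, where $\phi=f\circ F^{-1}$ and $F(z)=f(z)+f(z/2)$.

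The function $\phi$ is not affine. Otherwise $\phi(0)=0$ and $\phi'(0)=2/3$ would give $f(z)=2f(z/2)$. Then $f(z)=2^jf(z/2^j)\to z$, contrary to **a3**.

Up to a constant, a nondecreasing function of $u$ is described by its vector of increments $d\in[0,\infty)^m$. A fork splits this vector as $d=d'+d''$, with $d',d''\ge0$.

Suppose that $d$ has at least two nonzero entries. We claim that some fork makes $d'$ not proportional to $d$. The signal has a value at some relative position $\lambda\in(0,1)$ between its minimum and maximum. The choice of $a$ and $\beta$ can send these extremes to any $s<t$ in $F(\mathbb R)$. If $d'$ were always proportional to $d$, we would have

$$\phi((1-\lambda)s+\lambda t)=(1-\lambda)\phi(s)+\lambda\phi(t)\quad\text{for all such }s<t.$$

A continuous function with this property is affine, which proves the claim. For the fork so obtained, $\|d'\|_2+\|d''\|_2>\|d\|_2$.

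Fix $\delta\in(0,1)$. Call a nonzero $d$ *mixed* if $\max_jd_j\le(1-\delta)\|d\|_1$. The mixed vectors with $\|d\|_1=1$ form a compact set, and the strict inequality for a given fork persists near $d$. By compactness and rescaling of $a$ and $\beta$, there is $\zeta>0$ such that every mixed $d$ can be split with

$$\|d'\|_2+\|d''\|_2\ge\|d\|_2+\zeta\|d\|_1.$$

Starting from $u$, split all mixed signals in successive rounds. The sum of the increment vectors is conserved, so $\sum\|d\|_2\le\sum\|d\|_1=W$, where $W=u_m-u_0$. Hence, after finitely many rounds, the mixed signals have total $\ell_1$ mass at most $\delta W$.

Discard these, and add up the others in $m$ groups, according to the index of their largest increment. The resulting increment vectors differ from those of the slices by at most $3\delta W$ in total. Adjusting constants and letting $\delta\to0$ completes the proof. ∎

Let $\mathcal U$ be the family of subsets of $Z$ that are upward closed in the coordinatewise order, contain $R\mathbf 1$, and omit $-R\mathbf 1$. For $A,B\in\mathcal U$ and $\lambda>0$, adding and then slicing shows that

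$$(\lambda1_A,\ \lambda1_B)\quad\text{yields}\quad(\lambda1_{A\cup B},\ \lambda1_{A\cap B}).\tag{10}$$

The case $A=B$ is trivial.

**Lemma 5** *Let all $\gamma_k>0$, and let $\lambda_0$ be the smallest amplitude among the slices of the signals $\gamma_ky_k$. For each $A\in\mathcal U$, the list $(\gamma_ky_k)_k$ yields $(\lambda_0/|Z|)1_A$.*

**Proof.** We have $A=\bigcup_{z\in A}\bigcap_{k:z_k>-R}\{y_k\ge z_k\}$. This formula uses each slice at most $|Z|$ times. Divide the slices into portions of amplitude $\lambda_0/|Z|$, and evaluate the formula by (10). ∎

### A.3 From circuits to networks

We now make reciprocal links behave as feedforward wires by separating the scales of successive layers. A similar separation is used in [6].

**Lemma 6** *Let all $\gamma_k>0$. Let $I(y)$ be an output of a circuit with inputs $\gamma_ky_k$, defined for all $y\in Q$. For $\beta\in\mathbb R$ put*

$$H(y)=\gamma^Ty+(\rho-1)I(y)+\beta.$$

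*For every $\delta>0$ there is a $\rho$-network with the following property. If $t_1<t_2$, the points $x-t_1\mathbf 1$ and $x-t_2\mathbf 1$ lie in $Q$, and*

$$H(x-t_1\mathbf 1)\ge\delta,\qquad H(x-t_2\mathbf 1)\le-\delta,$$

*then the network synchronizes at $x$ and $\Omega(x)\in[t_1,t_2]$.*

**Proof.** Feed $I$ into a new gate, labeled $1$, with zero constant and a single outgoing wire of length $1$ and sufficiently large gain $a$. Let all wires leaving the circuit end at a new node $0$. Give the gates integer heights that strictly decrease along wires, with $h(1)=0$ and $h(s)\ge1$ for all other gates.

For an integer $M\ge2$, replace each wire $e$ leaving gate $s$ by a path of $\ell_eM^{h(s)}$ reciprocal links of gain $a_e$. The graph is connected, and nodes $1$ and $0$ are joined by one link. On that link set $a_{10}=a$ and $a_{01}=\rho a$.

At the $k$-th input gate put $k(i)=k$ and $c_i=\gamma_k$. At every other node put $k(i)=1$ and $c_i=\eta>0$. Set $b_i=\beta_i/c_i$, where $\beta_i=0$ inside the paths and $\beta_0$ is chosen so that $\sum_i\beta_i=\beta$. With $y=x-\Omega\mathbf 1$, system (2) becomes

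$$c_iy_{k(i)}+\beta_i=\sum_ja_{ij}f(\theta_i-\theta_j).\tag{11}$$

We put $\theta_0=0$ and first solve the equations with $i\ne0$, for all $y\in Q$. We use the implicit function theorem in the space of continuous functions on $Q$: a continuous solution with everywhere invertible Jacobian persists, and changes uniformly little, under a small change of a parameter.

Begin with $\eta=0$. Write $\theta_s=M^{h(s)}z_s$ at the gates, and interpolate linearly along the paths. This solves the equations inside the paths. The path replacing a wire $e$ from $s$ to $t$ carries

$$a_ef\Big(\big(z_s-\mu^{h(s)-h(t)}z_t\big)/\ell_e\Big),\qquad\mu=1/M,$$

where the term in $z_t$ is absent if $t=0$. At $\mu=0$, the equations at the gates are exactly (9). Their Jacobian in $z$ is triangular with positive diagonal. Thus for large $M$ there is a continuous solution with $af(\theta_1)$ uniformly close to $I$.

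Fix such an $M$. The Jacobian in $\theta$ of the equations with $i\ne0$ is a connected weighted Laplacian with row and column $0$ removed, so it is invertible. The solution therefore persists for small $\eta>0$.

Summing (11) shows that the remaining equation, at node $0$, holds exactly when

$$G(y):=\sum_ic_iy_{k(i)}+\beta+(\rho-1)af(\theta_1(y))=0.$$

Choosing $M$ large and then $\eta$ small, we have $|G-H|<\delta$ on $Q$. Since $G$ is continuous, $G(x-t\mathbf 1)$ vanishes for some $t\in[t_1,t_2]$. This gives a solution of (2) with $\Omega=t$. ∎

### A.4 Sufficiency

Let the location estimator $T$ satisfy (4), and hence (5).

Suppose that $x$ and $x'$ agree on the support of $\gamma$ and that $T(x)\ge T(x')$. Applying (5) to $x-T(x)\mathbf 1$ and $x'-T(x')\mathbf 1$ gives $T(x)=T(x')$. We may therefore drop the other coordinates and assume that all $\gamma_k>0$. Then (5) also shows that no two distinct points of $\{T=0\}$ are comparable coordinatewise.

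Fix a compact set $X$ and $\epsilon>0$. Let $\tilde X=\{x-T(x)\mathbf 1:x\in X\}$, and let $Y\subset\tilde X$ be a finite $\epsilon$-net in the maximum norm. Choose $Q$ to contain the closed $4\epsilon$-neighborhood of $\tilde X$, and put $Z=Y\cup\{\pm R\mathbf 1\}$. By incomparability, $A\cup\{R\mathbf 1\}\in\mathcal U$ for every $A\subset Y$.

We claim that there is a function $H$ as in Lemma 6 with

$$|H|\le\epsilon\quad\text{on }Y.\tag{12}$$

If $\rho=1$, then $\gamma^Ty$ is constant on $Y$ by (5), and only $\beta$ has to be chosen. Let $\rho>1$.

Let $\mathcal S$ be the family of nonempty proper subsets of $Y$. Let $e_A$ be the unit vectors of $\mathbb R^{\mathcal S}$, and put $e_\emptyset=e_Y=0$. For $u:Y\to\mathbb R$, let $m[u](A)$ be the length of the set $\{t:\{u>t\}=A\}$. Then

$$\hat g(u)=\langle g,m[u]\rangle,\qquad u=\sum_{A\in\mathcal S}m[u](A)1_A+\text{constant}.$$

Define the supply $\sigma=\sum_k\gamma_km[y_k]$ and the demand $\nu=m[-\gamma^Ty]/(\rho-1)$. Condition (4) says that $\langle g,\sigma-\nu\rangle\ge0$ on the polyhedral cone of tests. By Farkas' lemma there are $\lambda_{AB}\ge0$ such that

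$$\sigma+\kappa'\ge\nu+\kappa,\qquad\kappa=\sum_{A,B\in\mathcal S}\lambda_{AB}(e_A+e_B),\quad\kappa'=\sum_{A,B\in\mathcal S}\lambda_{AB}(e_{A\cup B}+e_{A\cap B}).\tag{13}$$

Identify a nonnegative $v\in\mathbb R^{\mathcal S}$ with the list of signals $v(A)1_{A\cup\{R\mathbf 1\}}$. By (10), $\tau\kappa$ yields $\tau\kappa'$ for every $\tau>0$. By (13), $\tau(\sigma+\kappa)$ therefore yields $\tau(\nu+\kappa)$. As in [10], the stock $\tau\kappa$ is returned and can be used again. Using it $L$ times, we find that

$$L\tau\sigma+\tau\kappa\quad\text{yields}\quad L\tau\nu.\tag{14}$$

Now divide each input $\gamma_ky_k$ in proportions $1-\eta$ and $\eta$, with $0<\eta<1$. By Lemma 4, the first portions yield $(1-\eta)\sigma$. By Lemma 5, the second portions, shared among the finitely many sets of $\mathcal S$, yield $\tau\kappa$ for all sufficiently small $\tau$. Take $\tau=(1-\eta)/L$ with $L$ large. By (14), the inputs yield $(1-\eta)\nu$.

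Since $\eta$ is arbitrary, adding these signals gives an output $I$ such that $(\rho-1)I$ is as close as we wish on $Y$ to $-\gamma^Ty$ plus a constant. The circuit is defined at $\pm R\mathbf 1$, and hence on all of $Q$. This proves (12).

Finally, take $x\in X$ and a point $y\in Y$ within $\epsilon$ of $x-T(x)\mathbf 1$. Since $I$ is nondecreasing and $\sum_k\gamma_k=1$,

$$H\big(x-(T(x)-4\epsilon)\mathbf 1\big)\ge H(y)+3\epsilon\ge2\epsilon.$$

Likewise, $H\big(x-(T(x)+4\epsilon)\mathbf 1\big)\le-2\epsilon$. Lemma 6 gives a $\rho$-network that synchronizes on $X$ with $|\Omega-T|\le4\epsilon$. ∎

## B Proof of Theorem 2

### B.1 Upper bound

Adding a constant to all $b_i$ adds it to $\Omega$, so we may assume $T(0)=0$. Take $R=2$, $Z=Q\cap(\mathbb Z/m)^n$ and $\gamma_k=1/n$. Then $|Z|=(4m+1)^n$ and $\lambda_0=1/(nm)$, so that $(\rho-1)\lambda_0/|Z|=6$.

The set $P=\{z\in Z:T(z)>0\}$ belongs to $\mathcal U$. By Lemma 5 there is a circuit with $|(\rho-1)I-6\cdot1_P|\le1/2$ on $Z$. It is defined on all of $Q$. Take $\beta=-3$. Since $|\gamma^Ty|\le2$, we have $H\ge1/2$ on $P$ and $H\le-1/2$ on $Z\setminus P$.

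For $x\in[0,1]^n$, the point $y=x-T(x)\mathbf 1$ lies in $[-1,1]^n$ and $T(y)=0$. Choose $z,z'\in Z$ with

$$y_k-1/m\le z'_k\le y_k<z_k\le y_k+1/m\quad\text{for all }k.$$

Then $z\in P$ and $z'\notin P$. By monotonicity, $H(y+\mathbf 1/m)\ge1/2$ and $H(y-\mathbf 1/m)\le-1/2$. Lemma 6 gives the required network. ∎

### B.2 Lower bound

We use the following bound on Razborov's rank measure [17].

**Theorem 3** (Pitassi and Robere [11]) *There is $\alpha>0$ such that the following holds for infinitely many $n$. There are a monotone function $\chi:\{0,1\}^n\to\{0,1\}$ and a nonzero real matrix $\mathbf A$, with rows indexed by $U=\chi^{-1}(1)$ and columns by $V=\chi^{-1}(0)$, such that $\operatorname{rank}\mathbf A\ge2^{\alpha n}q$, where*

$$q=\max_k\ \operatorname{rank}\mathbf A\big[\{u\in U:u_k=1\},\{v\in V:v_k=0\}\big].$$

By monotonicity of $\chi$, these $n$ submatrices cover $\mathbf A$, so $q\ge1$. Define the location estimator

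$$T(x)=\frac78\,\max_{u\in U}\ \min_{k:u_k=1}x_k+\frac1{8n}\sum_kx_k.$$

Its difference quotients in each coordinate lie between $1/(8n)$ and $(7n+1)/(8n)$. For $y,y'$ in its zero set, changing one coordinate at a time gives $\sum_kw_k(y_k-y'_k)=0$ with all $w_k$ in this interval. This proves (5) with uniform $\gamma$ and ratio $7n+1$.

On $X=\{0,1\}^n$ the max–min term equals $\chi$. A network with error at most $1/8$ therefore has $\Omega\ge3/4$ on $U$ and $\Omega\le1/4$ on $V$. For $S\subset X$ put

$$g(S)=\operatorname{rank}\mathbf A[S\cap U,\ V\setminus S].$$

To see that $g$ is a test, associate with each $u\in U$ its row of $\mathbf A$, and with each $v\in V$ the corresponding unit vector of $\mathbb R^V$. The vectors associated with $S$ span a space of dimension $g(S)+|S\cap V|$. This dimension is submodular in $S$, and hence so is $g$. Also $g\ge0$ and $g(\emptyset)=g(X)=0$.

By definition, $\hat g(x_k)\le q$. Since $\{\Omega>t\}=U$ for $1/4\le t<3/4$, we have $\hat g(\Omega)\ge\frac12\operatorname{rank}\mathbf A$.

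Next consider $r_k=x_k-\Omega$. The submatrix defining $g(\{r_k>t\})$ consists of the pairs $(u,v)$ with $r_k(u)>t\ge r_k(v)$. Any such pair has $u_k=1$ and $v_k=0$, and it forces $-1/4\le t<1/4$. Hence $\hat g(r_k)\le q/2$.

Let $\gamma$ now be the weights of the network. Since $\Omega=\sum_k\gamma_kx_k-\sum_k\gamma_kr_k$, subadditivity and Lemma 3 give

$$\tfrac12\operatorname{rank}\mathbf A\le\hat g(\Omega)\le q+(\rho-1)\,q/2.$$

Therefore $\rho\ge2^{\alpha n}-1$. ∎

## References

[1] S. Barbarossa and G. Scutari, "Decentralized maximum likelihood estimation for sensor networks composed of nonlinearly coupled dynamical systems," arXiv:cs/0612042, 2006.

[2] G. Scutari, S. Barbarossa and L. Pescosolido, "Distributed decision through self-synchronizing sensor networks in the presence of propagation delays and asymmetric channels," arXiv:0709.2410, 2007.

[3] P. S. Skardal, D. Taylor, J. Sun and A. Arenas, "Collective frequency variation in network synchronization and reverse PageRank," arXiv:1510.02018, 2015.

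[4] D. Bauso, L. Giarré and R. Pesenti, "Non-linear protocols for optimal distributed consensus in networks of dynamic agents," *Systems & Control Letters*, vol. 55, 2006.

[5] J. Cortés, "Distributed algorithms for reaching consensus on general functions," *Automatica*, vol. 44, 2008.

[6] B. Scellier and S. Mishra, "A universal approximation theorem for nonlinear resistive networks," arXiv:2312.15063, 2023.

[7] H. J. van Waarde, B. Scellier and E. T. Nguyen, "Target-clamped contrastive learning in nonlinear resistive networks with monotone elements," arXiv:2611.24162, 2026.

[8] A. A. Razborov, "On submodular complexity measures," in *Boolean Function Complexity*, Cambridge University Press, 1992.

[9] A. Potechin, "A note on amortized branching program complexity," arXiv:1611.06632, 2016.

[10] R. Robere and J. Zuiddam, "Amortized circuit complexity, formal complexity measures, and catalytic algorithms," *Proc. FOCS*, 2021.

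[11] T. Pitassi and R. Robere, "Strongly exponential lower bounds for monotone computation," *Proc. STOC*, 2017; ECCC TR16-188.

[12] L. Moreau, "Stability of continuous-time distributed consensus algorithms," *Proc. IEEE CDC*, 2004.

[13] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, Springer, 1983.

[14] C. Maes and K. Netočný, "Heat bounds and the blowtorch theorem," *Annales Henri Poincaré*, vol. 14, 2013.

[15] P. Bénilan and M. G. Crandall, "Completely accretive operators," in *Semigroup Theory and Evolution Equations*, Dekker, 1991.

[16] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Information Theory*, vol. 57, 2011.

[17] A. A. Razborov, "Applications of matrix methods to the theory of lower bounds in computational complexity," *Combinatorica*, vol. 10, 1990.
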